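# On Short Proofs of Ibaraki's Bounds for Branch-and-Bound Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove Ibaraki's bounds on the number T(A) of partial problems decomposed by a branch-and-bound algorithm A that seeks all optimal solutions with a monotone lower bounding function. The main theorem concerns the lower bound test alone. The mean of T(A) is at least exponential if each of exponentially many partial problems has a probability, bounded away from zero, of being left unsolved by its bound while that bound is at most the optimal value. The proof examines one ancestor of each such problem and assumes no density. The same device gives the upper bound on T(A) for a dominance relation that passes to descendants and is consistent with both the bound and the search order. The saving is slight for the main theorem. For the upper bound, a three-case argument with an infinite descent becomes one chain of inequalities.

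## 1. Introduction

A branch-and-bound algorithm solves a minimization problem by splitting it into partial problems and discarding those that fail a test. Its work is customarily measured by the number T(A) of partial problems that it splits. The *lower bound test* compares a bound for a partial problem with the best value found so far. The *dominance test* compares two partial problems with each other [5, 6].

Ibaraki [4] determined the effect of each test on T(A). His main result, Theorem 4.1, states that with the lower bound test alone the mean of T(A) grows at least exponentially, provided that exponentially many nodes each have a bound at most the optimum with probability at least a fixed ε > 0. His Theorem 6.3 states that, under two consistency assumptions, the dominance test confines decomposition to undominated nodes.

The first purpose of this paper is to prove the main theorem by examining a single node, the deepest ancestor that the algorithm generates (Sections 3 and 4). This removes the pass through all ancestors made in [4], and the assumption of a joint density. It also closes a small gap: the deterministic bound in [4] excludes nodes solved by their bound, whereas the expectation taken there does not.

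The improvement here is modest. Looking at the frontier node on a path goes back to Hart, Nilsson and Raphael [3]. That nodes with a bound below the optimum must be expanded is classical (Dechter and Pearl [1], Lai and Sahni [7]). Frieze and Pegden [2] likewise treat the leaves of the pruned tree as a certificate. Our argument is a compact form of this one, and we cannot claim that it is strictly simpler than every earlier version.

The second purpose is to apply the same device to the upper bound, where the gain is larger (Sections 5 and 6). The proof in [4] follows an arbitrary dominating node, distinguishes three ways in which it can be lost, and iterates in the third. If one starts from an *undominated* dominating node, the third case cannot occur and the other two give the same inequality. This kind of extremal choice is standard. Dominance is studied further in [5, 8]; we have not compared our proof with the proofs there and claim no priority for the choice.

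No result from these papers is used below.

## 2. Branch-and-Bound Algorithm

We use the model of [4]. The partial problems form a finite rooted tree with node set $\mathcal P$ and root $P_0$. A node counts as its own ancestor and descendant unless the word *proper* is used.

The optimal value of $P$ is $f(P)$. At a non-leaf it is the minimum of $f$ over the sons, so $f_0:=f(P_0)\le f(P)$ for all $P$. We are given a lower bounding function $g\le f$ and the set $\mathcal G$ of nodes that are solved when $g$ is computed. This set contains the leaves, and the following hold.

(a) $g(Q)\le g(P)$ if $Q$ is an ancestor of $P$.

(b) Every descendant of a node of $\mathcal G$ belongs to $\mathcal G$.

(c) $g=f$ on $\mathcal G$.

**Algorithm A.** Initially only $P_0$ is generated and active, and $z=\infty$. While an active node exists, select one, $Q$, by any rule. Make it inactive and apply the first step below that applies.

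- **A1 (Solve):** If $Q\in\mathcal G$, set $z\leftarrow\min[z,f(Q)]$ and terminate $Q$.
- **A2 (Bound):** If $g(Q)>z$, terminate $Q$.
- **A3 (Decompose):** Generate the sons of $Q$ and make them active.

We omit the list of best solutions kept in [4], which does not affect these steps. $T(A)$ is the number of executions of A3.

Each node is generated at most once, so the algorithm halts, and by then every generated node has been selected. The value $z$ never increases and is always $\infty$ or a value of $f$. Hence

$$z\ge f_0\quad\text{at all times.}\tag{2.1}$$

## 3. A Lower Bound for T(A)

**Theorem 3.1.** Algorithm A decomposes every node $P\notin\mathcal G$ with $g(P)\le f_0$.

**Proof:** Let $Q$ be the deepest ancestor of $P$ that is ever generated. When $Q$ is selected, we have $Q\notin\mathcal G$ by (b), and $g(Q)\le g(P)\le f_0\le z$ by (a) and (2.1). So $Q$ is decomposed. Its sons are then generated, so none of them is an ancestor of $P$. Hence $Q=P$. □

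## 4. Exponential Growth of T(A)

For each size $n$, consider a random problem on a fixed tree. The data $f$, $g$ and $\mathcal G$ may have any joint distribution consistent with Section 2. Let $\bar T(n)$ be the mean of $T(A)$.

**Theorem 4.1.** Let $c,\varepsilon>0$ and $k>1$ be constants. Suppose that for each $n$ there is a fixed set $I'(n)$ of at least $ck^n$ nodes such that

$$\Pr[\,P\notin\mathcal G\ \text{ and }\ g(P)\le f_0\,]\ge\varepsilon\qquad\text{for all }P\in I'(n).\tag{4.1}$$

Then Algorithm A, with any selection rule, satisfies $\bar T(n)\ge\varepsilon ck^n$.

**Proof:** By Theorem 3.1, each node of $I'(n)$ is decomposed with probability at least $\varepsilon$. Sum over $I'(n)$. □

This completes the proof. We now check that the statement contains Theorem 4.1 of [4], with the same constant.

In [4] the nodes in question are non-leaves, none an ancestor of another. Their values of $f$ and $g$, together with $f_0$, have a joint density, and $\Pr[g(P)\le f_0]\ge\varepsilon$ for each of them. Under a joint density, the event $g(P)=f(P)$ has probability zero. By (c), $P\notin\mathcal G$ almost surely, so (4.1) holds. The condition on ancestry is not needed. The base is written as $k>0$ in [4]. Our inequality holds in that range too, but expresses growth only for $k>1$.

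The probability above is displayed in [4] as an integral of the marginal density of $g(P)$ up to $f_0$. One could read this instead as $F(f_0)\ge\varepsilon$ almost surely, where $F$ is the distribution function of $g(P)$. That reading is also covered. If $t$ is the least number with $F(t)\ge\varepsilon$, then $f_0\ge t$ almost surely, and so $\Pr[g(P)\le f_0]\ge F(t)\ge\varepsilon$.

Discrete distributions are left in [4] to a footnote, and Theorem 4.1 includes them. The clause $P\notin\mathcal G$ is automatic for non-leaves when $\mathcal G$ consists of the leaves. It cannot be omitted in general: if $f=g=0$ and $\mathcal G=\mathcal P$, then every node has $g(P)\le f_0$, yet $T(A)=0$.

## 5. Dominance Test

Write $P\prec R$ if $P$ dominates $R$ and $P\ne R$. A node is *minimal* if nothing dominates it in this sense, and $\mathcal P_D$ denotes the set of minimal nodes. We need only two properties.

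(d) The relation $\prec$ is transitive and irreflexive.

(e) Every descendant of a non-minimal node is non-minimal.

The dominance test is the following step, placed between A2 and A3.

- **A2′ (Dominate):** If some node $P\prec Q$ has already been generated, terminate $Q$.

In [4], dominance is a partial ordering, which gives (d). Condition (ii) there requires that, if $P\prec R$, each descendant $R'$ of $R$ be dominated by some descendant $P'$ of $P$. Read with $P'\ne R'$, it gives (e). This reading is necessary, because the upper bound below is otherwise false.

**Example 5.1.** Let $P_0$ have sons $X,Y,W$. Let $W$ be a leaf, and let $X$ and $Y$ have leaf sons $X_1,X_2$ and $Y_1,Y_2$. Take $\mathcal G$ to be the set of leaves. Let $g=f$ equal 0 on $P_0,W$, equal 1 on $X,X_1,X_2$, and equal 2 on $Y,Y_1,Y_2$. Let the only dominances be $P_0\prec X$ and $X_1\prec Y,Y_1,Y_2$, and give the nodes selection priority in the order $P_0,X,Y,W,X_1,X_2,Y_1,Y_2$.

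Condition (ii) holds if $P'=R'$ is allowed, and both consistency assumptions of Section 6 hold. The algorithm decomposes $P_0$, terminates $X$ by A2′, and decomposes $Y$. Thus $T(A)=2$, although $\mathcal P_D-\mathcal G=\{P_0\}$.

## 6. Upper Bound for T(A)

Suppose that A always selects an active node with the least value of a given function $h$. As in [4], dominance is *consistent with $g$* if $P\prec R$ implies $g(P)<g(R)$. It is *consistent with $h$* if $P\prec R$ implies $h(Q)<h(R)$ for every proper ancestor $Q$ of $P$.

Steps A1 and A2 have the same consequence, by (c) in the case of A1:

$$\text{once } Q \text{ has been terminated by A1 or A2, } z\le g(Q).\tag{6.1}$$

**Theorem 6.1** (Lemma 6.2 and Theorem 6.3 of [4]). Let A use a dominance relation that satisfies (d) and (e) and is consistent with $g$ and $h$. Then only minimal nodes are decomposed, and so $T(A)\le|\mathcal P_D-\mathcal G|$.

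**Proof:** Consider the moment at which a non-minimal node $R$ is selected. By (d) and finiteness there is a minimal node $P\prec R$. Let $Q$ be the deepest ancestor of $P$ generated so far. If $Q=P$, then $R$ is terminated at A2′ or earlier.

Otherwise $h(Q)<h(R)$, so $Q$ is no longer active. It was not decomposed, since its son toward $P$ has not been generated. It was not terminated by A2′, since it is minimal by (e). Hence (6.1) applies, and

$$z\le g(Q)\le g(P)<g(R).$$

So $R$ is terminated at A2 or earlier. Finally, no node of $\mathcal G$ is ever decomposed. □

The companion lower bound needs no consistency assumption.

**Theorem 6.2** (cf. Theorem 6.4 of [4]). Let A use any selection rule and a dominance relation satisfying (d) and (e). Then every minimal node $P\notin\mathcal G$ with $g(P)\le f_0$ is decomposed.

**Proof:** The node $Q$ in the proof of Theorem 3.1 is minimal by (e). So A2′ does not terminate it, and that proof applies unchanged. □
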